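# Causal mediation in cluster-randomized trials with multiple mediators: efficient inference uniformly in the cluster size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient estimators of spillover-aware mediation effects in cluster-randomized trials (CRTs) divide by the joint density of all mediators in a cluster. Their theory requires bounded cluster sizes and a joint density bounded away from zero. We remove both requirements. When the outcome regression depends on a known summary of the cluster, as existing implementations already assume, we derive an efficiency bound that can be exponentially smaller than the nonparametric one. We extend the one-step expansion of Tong, Cheng and Li (2026) to arbitrary cluster sizes, and construct a balancing estimator that attains the new bound and gives confidence intervals valid uniformly in the cluster size. We verify the required positivity condition for Gaussian and $t$ copula models. Finally, we show that an outcome restriction is necessary. Without one, in a Gaussian model with $I$ clusters, we find the exact minimax exponent and a sharp cluster size of order $\log I$ beyond which consistency is impossible.

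*Keywords:* Balancing weights, elliptical copula, large clusters, minimax rate, semiparametric efficiency, spillover mediation effects

## 1 Introduction

Mediation analysis asks how much of a treatment effect passes through intermediate variables. In a CRT, a person's outcome may also respond to the mediators of other cluster members, so indirect effects have individual and spillover components (VanderWeele et al., 2013). Cheng and Li (2024) developed efficiency theory for these components with one mediator. Tong, Cheng and Li (2026), hereafter TCL, treated $K$ causally unordered mediators and their interactions. Their main inferential result, Theorem 4, expands a cross-fitted one-step estimator into an average of nonparametric efficient influence functions and a second-order remainder.

That theorem is limited by the cluster size $N$ in three ways. Its assumptions require $N$ to be bounded and the $NK$-dimensional mediator density to be bounded below. Its remainder involves the error in estimating this density. Its variance contains the second moment of a ratio of such densities, which we show can be exponential in $N$, or infinite, in TCL's copula model. Later work retains bounded cluster sizes. Ham, Cheng and Li (2026) reparameterize the density ratios of the full mediator vector for interventional effects, and Ohnishi, Daniels and Li (2026) use mediator summaries in a Bayesian sensitivity analysis.

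To fit the outcome regression, TCL assume that it depends on a fixed-dimensional summary. Their influence function does not use this assumption. We use it to make three contributions.

1. We find the efficiency bound in the summary model (Theorem 1). We also prove an expansion with constants free of $N$ that contains TCL's Theorem 4 as a special case (Theorem 2).
2. In our main result, Theorem 3, we construct an estimator that uses no density ratio. For smooth outcome regressions, it is asymptotically normal uniformly over cluster-size distributions and efficient at each fixed law. In the copula model, the mediator distribution needs to be estimated only through its one-dimensional margins and correlation parameters.
3. We determine how large clusters can be without an outcome restriction (Theorem 4). The same mediator model permits efficient inference at every cluster size with a summary, and no consistent estimation beyond a logarithmic cluster size without one.

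Several ingredients are known. The efficient weights follow the theory of conditional moment restrictions (Chamberlain, 1992; Lin and Carroll, 2006), and Theorem 2 follows the cross-fitting argument of Chernozhukov et al. (2018). Kernel balancing, and its efficiency without smoothness of the weights, come from work on independent observations (Kallus, 2020; Hirshberg, Maleki and Zubizarreta, 2019; Hirshberg and Wager, 2021). Sengupta, Imai and Papadogeorgou (2025) use outcome structure to balance under treatment interference. Our logarithmic threshold is related to the sample size needed for importance sampling (Chatterjee and Diaconis, 2018) and to sums of random exponentials (Ben Arous, Bogachev and Molchanov, 2005). The additional difficulties here are that each cluster carries a weight vector of unbounded dimension and that the target distribution is never sampled.

Sections 2 and 3 give the notation and assumptions, and Section 4 studies the copula model. Section 5 presents the estimators, Section 6 treats large clusters, and Section 7 concludes. Proofs are in the Supplementary Material.

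## 2 Notations and data structure

We observe $I$ independent and identically distributed clusters $(A,C,M,Y)$. The baseline information $C$ comprises the size $N$, cluster covariates $V$ and individual covariates $X$. Treatment $A\in\{0,1\}$ is independent of $C$, with known $\pi=\Pr(A=1)\in(0,1)$. Individual $j\in[N]$ has mediators $M_j\in\mathbb R^K$ and outcome $Y_j$. We write $E_1=E(\cdot\mid A=1)$ and let $\mathbb P_I$ denote the average over clusters.

For $u,u'\in\mathbb R^N$, put $\langle u,u'\rangle=N^{-1}u^\top u'$ and $|u|^2=\langle u,u\rangle$. A *weight* is a function $\gamma(M,C)\in\mathbb R^N$, with norms $\|\gamma\|_p=(E_1|\gamma|^p)^{1/p}$.

Unless called fixed, the law of the data may change with $I$. **No bound or moment condition is placed on $N$.** Constants in $\lesssim$ and $O_{\mathbb P}$ depend only on the constants in the assumptions, $\pi$ and the number of cross-fitting folds.

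## 3 Estimands and summary positivity

**Assumption 1** (*Summary model*). There are known summaries $Z_j=z_j(M,C)$, each containing $N$, such that
$$E(Y_j\mid A=1,M,C)=\eta(Z_j).\tag{1}$$
For a constant $B\ge1$, $|\eta|\le B$, and $\varepsilon_j=Y_j-\eta(Z_j)$ satisfies $E_1(\varepsilon_j^4\mid M,C)\le B$.

The choice $Z_j=(j,M,C)$ makes (1) vacuous. The *standard summary*, suggested by TCL, consists of $M_j$, the mean $\overline M_{-j}$ over the other members, and a fixed-dimensional function of $(j,C)$ that includes $N$. We write $g(Z)=(g(Z_j))_{j\le N}$ and $\Sigma=E_1(\varepsilon\varepsilon^\top\mid M,C)$.

Each mediation functional splits $M$, for each $j$, into a block $U_{0j}$ drawn under control and the remaining block $U_{1j}$ drawn under treatment.

| Functional in TCL | Coordinates in $U_{0j}$ |
|---|---|
| $\theta_1^I(1,\mathbf a_\emptyset)$; $\theta_1^I(1,\mathbf a_{\mathcal K})$ | none; all |
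| $\theta_1^{II}(1,\mathbf a_{\mathcal J^*})$ | $\mathcal J^*\times[N]$ |
| $\theta_2(k,\mathcal J^*)$ | $\{(\mathcal J^*\cup\{k\})\times[N]\}\setminus\{(k,j)\}$ |

The control mean is obtained by exchanging the arms. Let $F_{aj}$ be the law of $U_{aj}$ given $(A=a,C)$. For a function $g$ of the summary, let $g_j(u_0,u_1)=g\{z_j(u_0,u_1,C)\}$. A law in place of an argument denotes integration. Define the observed and cross-world laws of the summary by
$$\int g\,dP=E_1\Big\{\frac1N\sum_jg(Z_j)\Big\},\qquad L(g)=\int g\,dP^\times=E\Big\{\frac1N\sum_jg_j(F_{0j},F_{1j})\Big\}.$$
Our target is $\theta=L(\eta)$. Under TCL's causal assumptions, their Theorem 2 expresses every direct, indirect, interaction and spillover effect through such functionals. A bounded cluster weight $w(V,N)$, with mean bounded away from zero, is handled by replacing $Y$ with $wY$ and dividing by $\mathbb P_Iw$.

**Assumption 2** (*Summary positivity*). The derivative $\rho=dP^\times/dP$ exists, and $\int\rho^p\,dP\le B$ for some $p\in(2,4]$.

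Let $J$ be uniform on $[N]$ and $(\Pi\gamma)(z)=E_1(\gamma_J\mid Z_J=z)$. The *admissible weights* are $\mathcal W=\{\gamma:\|\gamma\|_2<\infty,\ \Pi\gamma=\rho\}$. They satisfy
$$E_1\langle\gamma,g(Z)\rangle=L(g),\qquad g\in L^2(P).\tag{2}$$
One admissible weight is $\rho(Z)$. TCL use
$$r_j=\frac{f(U_{0j}\mid A=0,C)\,f(U_{1j}\mid A=1,C)}{f(M\mid A=1,C)}.$$
A change of measure gives $\Pi r=\rho$, so boundedness of $r$ implies Assumption 2.

We measure errors in fitted laws $\widehat F_{aj}$ by transport. Fix nonnegative costs $\omega_{aj}$ on pairs of values of $U_{aj}$. Let $W_{aj}$ be the infimum of the expected cost over couplings of $\widehat F_{aj}$ and $F_{aj}$, and set
$$\delta_a^2=E\Big(\frac1N\sum_jW_{aj}^2\Big),\qquad a=0,1.$$
Fitted functions are held fixed in such expectations. Call a real- or Hilbert-valued function $g$ *regular* if $\|g\|\le B$, changing $u_a$ to $u_a'$ changes $g_j$ by at most $B\omega_{aj}(u_a,u_a')$, and
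$$\|g_j(u_0,u_1)-g_j(u_0',u_1)-g_j(u_0,u_1')+g_j(u_0',u_1')\|\le B\,\omega_{0j}(u_0,u_0')\,\omega_{1j}(u_1,u_1').$$

Two costs are useful. With the *discrete cost* $2\cdot1\{u\ne u'\}$, every function bounded by $B$ is regular, and $W_{aj}$ is the $L^1$ distance between densities. For the standard summary, each coordinate of $(M_j,\overline M_{-j})$ depends on only one block. The *summary cost* is the Euclidean distance between the coordinates belonging to that block. Functions with bounded derivatives up to order two are then regular, for a constant $B$ free of $N$.

## 4 Positivity in the copula model for CRTs

Take the standard summary and $N\ge2$. With correlation parameters $\mathcal Q_0\succ\mathcal Q_1\succ0$, TCL's Gaussian and $t$ copula models can be written in arm $a$ as
$$M_j^k=T_{aj}^k(\epsilon_j^k),\qquad \epsilon_j=\varsigma(\alpha+e_j),\qquad \alpha\sim\mathcal N(0,\mathcal Q_1),\quad e_j\sim\mathcal N(0,\Omega).\tag{3}$$
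Here $\Omega=\mathcal Q_0-\mathcal Q_1$, and the increasing maps $T_{aj}^k$ may depend on $C$. The latent variables are independent of each other and of $(A,C)$. The Gaussian copula has $\varsigma=1$, and the $t_\nu$ copula has $\nu/\varsigma^2\sim\chi^2_\nu$.

The covariance of $(\alpha+e_j,\alpha+\bar e_{-j})$ is
$$\Xi_N=\begin{pmatrix}\mathcal Q_0&\mathcal Q_1\\ \mathcal Q_1&\mathcal Q_1+\Omega/(N-1)\end{pmatrix},$$
a convex combination of the positive definite matrices $\Xi_2$ and $\Xi_\infty$. For $\theta_1^{II}$, let $\varrho_i$ be the canonical correlations under $\Omega$ between the mediators inside and outside $\mathcal J^*$. Define
$$\Lambda(s)=\frac12\sum_i\{s\log(1-\varrho_i^2)-\log(1-s^2\varrho_i^2)\}.\tag{4}$$
If some $\varrho_i\neq0$, then $\Lambda(1)=0$, $\Lambda'(1)>0$, and $\Lambda$ is convex on its domain.

**Proposition 1.** *Fix $K$ and the copula parameters. The constants below do not depend on the law of $C$, and in particular not on that of $N$.*

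*(a) Consider the $t_\nu$ copula with $\nu>2K(p-1)$. Suppose each $T=T_{aj}^k$ is continuously differentiable, with $B^{-1}\le T'\le B$ and $|T(0)|\le B$. Then $\int\rho^p\,dP\lesssim1$. In contrast, $E_1(r_j^2\mid C)=\infty$ whenever both blocks are nonempty and $NK\ge2\nu$.*

*(b) Consider the Gaussian copula with $T_{aj}^k(x)=\mu_{aj}^k(C)+\sigma_kx$, fixed $\sigma_k>0$, and $|\mu_{1j}^k-\mu_{0j}^k|\le B$. Suppose the canonical correlations between the two blocks of the summary are below $1/p$ under $\Xi_2$ and $\Xi_\infty$. Then $\int\rho^p\,dP\lesssim1$. In contrast, for $\theta_1^{II}$,*
$$E_1(r_j^2\mid C)\ge e^{(N-1)\Lambda(2)}.$$

*(c) In either case, fit (3) with the same generator, correlation parameters $\widehat{\mathcal Q}_0\succeq\widehat{\mathcal Q}_1\succeq0$, and estimates $\widehat H_{aj}^k$ of the marginal distribution functions $H_{aj}^k$. For the summary cost,*
$$\delta_0+\delta_1\lesssim\delta_{\rm cop}:=\Big[E\Big\{\frac1N\sum_{a,j,k}\Big(\int|\widehat H_{aj}^k-H_{aj}^k|\,dx\Big)^2\Big\}\Big]^{1/2}+\sum_{l=0}^1\|\widehat{\mathcal Q}_l-\mathcal Q_l\|.$$

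## 5 Semiparametric efficient estimation and inference

For a function $g$ of the summary, define
$$\psi(g,F)=\frac1N\sum_j\Big[\frac{1-A}{1-\pi}g_j(U_{0j},F_{1j})+\frac A\pi g_j(F_{0j},U_{1j})+\Big(1-\frac{1-A}{1-\pi}-\frac A\pi\Big)g_j(F_{0j},F_{1j})\Big].$$
For a weight $\gamma$, put
$$\varphi_\gamma=\psi(\eta,F)-\theta+\frac A\pi\langle\gamma,\varepsilon\rangle,\qquad v(\gamma)=E_1(N^{-2}\gamma^\top\Sigma\gamma).$$
TCL's influence function is $\varphi_r$. Because $\varepsilon$ is conditionally centered,
$$\operatorname{Var}\varphi_\gamma=\operatorname{Var}\psi(\eta,F)+v(\gamma)/\pi,\qquad v(\gamma)\le B\|\gamma\|_2^2.\tag{5}$$
Call $\Sigma$ *nondegenerate* if its eigenvalues are bounded away from zero on each set $\{N\le n\}$.

**Theorem 1.** *Consider a fixed law satisfying Assumptions 1 and 2, with nondegenerate $\Sigma$. There is a unique $h^*$, square integrable at each cluster size, such that*
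$$E_1\{g(Z)^\top\Sigma^{-1}h^*(Z)\}=L(g)\tag{6}$$
*for all $g\in L^2(P)$ supported on finitely many cluster sizes. With $\gamma^*=N\Sigma^{-1}h^*(Z)$, the efficient influence function in model (1) is $\varphi_{\gamma^*}$. Its variance $V^*$ satisfies*
$$V^*=\inf_{\gamma\in\mathcal W}\operatorname{Var}\varphi_\gamma\lesssim1.$$
*If $\|r\|_2<\infty$, then $V^*=\operatorname{Var}\varphi_r$ if and only if $\Sigma r=g(Z)$ for some $g$.*

Thus $V^*$ is bounded in both models of Proposition 1, including when $\operatorname{Var}\varphi_r$ is infinite.

For estimation, split the clusters into a fixed number of folds of nearly equal size. Fitted functions used in a fold are trained on the other folds, and errors are maximized over folds. Given any fitted $\widehat\eta$, $\widehat F$ and $\widehat\gamma$, let
$$\widehat\theta^{\rm OS}=\mathbb P_I\Big\{\psi(\widehat\eta,\widehat F)+\frac A\pi\langle\widehat\gamma,Y-\widehat\eta(Z)\rangle\Big\}.$$

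**Theorem 2.** *Suppose Assumptions 1 and 2 hold, with second moments of $\varepsilon_j$ sufficing in place of fourth moments. Let $\widehat\eta$ be regular, and let $\gamma\in\mathcal W$ satisfy $\|\gamma\|_p\le B$. Put $\delta_\gamma=\|\widehat\gamma-\gamma\|_2$ and $\delta_\eta=\|\widehat\eta-\eta\|_{L^2(P)}$. Then*
$$\widehat\theta^{\rm OS}-\theta=\mathbb P_I\varphi_\gamma+O_{\mathbb P}\big\{b+\delta_0\delta_1+I^{-1/2}(\delta_\gamma+\delta_0+\delta_1+\delta_\eta^{1-2/p})\big\},$$
*where $b=|E_1\langle\widehat\gamma-\gamma,(\widehat\eta-\eta)(Z)\rangle|\le\delta_\gamma\delta_\eta$.*

**Remark 1.** To recover TCL's Theorem 4, take $\gamma=r$, $\widehat\gamma=\widehat r$ and the discrete cost. Their setting has bounded $N$ and bounded densities on a product support, with the joint density bounded below. Their proof also uses this lower bound for the fitted joint density. Then $\delta_a$ is at most a constant times the $L^2$ error of the block density, and $\delta_\gamma$ is at most a constant times the sum of the three density errors. This gives their remainders. For $\theta_1^I$, the weights do not depend on $j$, so $b$ involves only the cluster average of $\widehat\eta-\eta$, as in their statement.

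Theorem 2 still asks for estimated weights. We now construct them. Let $\mathcal H$ be a separable reproducing kernel Hilbert space of functions of the summary, with inner product $(\cdot,\cdot)$ and feature map $\mathsf k$, so that $g(z)=(g,\mathsf k_z)$.

**Assumption 3** (*Smooth outcome regression*). We have $\|\eta\|_{\mathcal H}\le B$. The map $\mathsf k$ is regular and $\|\mathsf k_z\|_{\mathcal H}\le1$. For $0<x\le1$, its range is covered by at most $Bx^{-B}$ balls of radius $x$.

For example, take a standard summary of dimension $d$, replace $N$ by $1/N$, and apply $\arctan$ to the other coordinates. Use a Matérn kernel of Sobolev order greater than $d/2+2$. By Sobolev embedding, its unit ball has bounded derivatives up to order two. Hence $\mathsf k$ is regular for the summary cost. It is also Lipschitz on a bounded set, which gives the covering bound.

Let $\widehat\Sigma(M,C)$ be a positive semidefinite working covariance. Let $\Sigma^\dagger(M,C)$ be a nonrandom positive semidefinite function with entries bounded by $B$, and let $\delta_\Sigma$ be the supremum of the absolute entries of $\widehat\Sigma-\Sigma^\dagger$. The choice $\widehat\Sigma=\Sigma^\dagger=0$ is allowed. Choose $\kappa\to0$ with $\kappa=I^{-o(1)}$, such as $1/\log I$, and set $\lambda=\kappa/I$.

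In a fold with empirical mean $\mathbb P_{\rm f}$, write
$$\mathbb P^1=\mathbb P_{\rm f}\{(A/\pi)\,\cdot\,\},\qquad \Phi\gamma=\frac1N\sum_j\gamma_j\mathsf k_{Z_j},\qquad \widehat\ell=\mathbb P_{\rm f}\,\psi(\mathsf k,\widehat F).$$
Choose vectors $\widehat\gamma_i\in\mathbb R^{N_i}$ for its treated clusters to minimize the strictly convex function
$$\widehat{\mathcal L}(\gamma)=\mathbb P^1\big\{N^{-2}\gamma^\top\widehat\Sigma\gamma+\kappa(|\gamma|^2+|\gamma|^p)\big\}+\lambda^{-1}\|\widehat\ell-\mathbb P^1\Phi\gamma\|_{\mathcal H}^2.\tag{7}$$
The first term estimates the outcome variance, the penalty controls extreme weights, and the last term balances the treated clusters against the cross-world law. The estimator is
$$\widehat\theta^{\rm BAL}=\mathbb P_I\{(A/\pi)\langle\widehat\gamma,Y\rangle\}.$$

An outcome fit is needed only for the standard error. Let $\widetilde\eta$ minimize the training average of $(A/\pi)|Y-g(Z)|^2$ plus $I^{-1/2}\|g\|_{\mathcal H}^2$. Set $\widehat\sigma^2=\mathbb P_I\widehat\varphi^2$, where
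$$\widehat\varphi=\psi(\widetilde\eta,\widehat F)-\widehat\theta^{\rm BAL}+(A/\pi)\langle\widehat\gamma,Y-\widetilde\eta(Z)\rangle.$$

**Theorem 3.** *Consider any sequence of laws satisfying Assumptions 1–3. Suppose that*
$$\delta_F:=\delta_0+\delta_1+\sqrt I\,\delta_0\delta_1=o_{\mathbb P}(\kappa),\qquad\delta_\Sigma=o_{\mathbb P}(\kappa^2).$$
*There are nonrandom weights $\gamma^\circ=\gamma_I^\circ$, with $\sigma_I^2=\operatorname{Var}\varphi_{\gamma^\circ}$, for which the following hold.*

*(a) The estimator satisfies*
$$\sqrt I(\widehat\theta^{\rm BAL}-\theta)=\sqrt I\,\mathbb P_I\varphi_{\gamma^\circ}+O_{\mathbb P}\Big(\sqrt\kappa+\frac{\delta_F+\sqrt{\delta_\Sigma}}{\kappa}\Big).$$
*If $\liminf\sigma_I>0$, then $\sqrt I(\widehat\theta^{\rm BAL}-\theta)/\widehat\sigma$ converges in law to $\mathcal N(0,1)$.*

*(b) If $\Sigma^\dagger=0$ or $\Sigma^\dagger=\Sigma$, then $\sigma_I\lesssim1$. In the latter case, for every $\gamma\in\mathcal W$,*
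$$\sigma_I^2\le\operatorname{Var}\varphi_\gamma+\kappa(\|\gamma\|_2^2+\|\gamma\|_p^p)/\pi.$$

*(c) Suppose the law is fixed and $\Sigma^\dagger=\Sigma$ is nondegenerate. Suppose also that, for each $n$, the members of $\mathcal H$ supported on $\{N=n\}$ are dense in $L^2(P)$ restricted to that set. Then*
$$\widehat\theta^{\rm BAL}-\theta=\mathbb P_I\varphi_{\gamma^*}+o_{\mathbb P}(I^{-1/2}),$$
*so the estimator is semiparametrically efficient.*

Since (a) holds along every such sequence, Wald intervals are valid uniformly in the cluster size. They remain valid under a misspecified working covariance. No smoothness is required of $\rho$ or $\gamma^*$. The Matérn example satisfies the density condition in (c), because a smooth bump isolates each value $1/n$.

In the models of Proposition 1, the condition on $\delta_F$ holds with $\kappa=1/\log I$ whenever
$$\delta_{\rm cop}=o_{\mathbb P}\{I^{-1/4}(\log I)^{-1/2}\}.$$
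For natural direct and indirect effects, one block is empty and $\delta_0\delta_1=0$, so $\delta_{\rm cop}=o_{\mathbb P}(1/\log I)$ suffices. The expansions and the bounds in their proofs are preserved under fixed linear combinations. Part (a) therefore applies to all of TCL's effects on the difference scale, using the corresponding combination of the $\widehat\varphi$.

## 6 Large clusters with and without a summary

Consider $\theta_1^{II}$ in the model of Proposition 1(b), with no covariates and fixed means $\mu_{aj}^k=\mu_a^k$. Suppose some $\varrho_i\ne0$ and all clusters have size $n=n_I\to\infty$. Define
$$\mathcal R_I=\inf_{\widehat\theta}\sup E|\widehat\theta-\theta|,$$
where the mediator law is known and the supremum is over all conditional outcome laws with $|Y_j|\le1$.

**Theorem 4.** *(a) If $n/\log I\to t\in(0,\infty)$, then*
$$\mathcal R_I=I^{-\beta(t)+o(1)},\qquad\beta(t)=\max_{1\le s\le2}\frac{s-1-t\Lambda(s)}{s}.$$
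*Here $\beta(t)<1/2$, and $\beta(t)>0$ if and only if $t<1/\Lambda'(1)$.*

*(b) If $\liminf n/\log I>1/\Lambda'(1)$, then $\liminf\mathcal R_I>0$. Moreover, for constants $x_I$, TCL's one-step estimator with exact densities and $\widehat\eta=\eta+x_I$ satisfies*
$$\widehat\theta-\theta=\mathbb P_I\varphi_r+x_I\{1+o_{\mathbb P}(1)\}.$$

*(c) Suppose instead that the assumptions of Theorem 3 hold for the standard summary, with $\Sigma^\dagger=\Sigma=\sigma_e^2\mathrm{Id}+\sigma_b^2\mathbf 1\mathbf 1^\top$ and $\sigma_e>0$. Let $V_I^*$ be the efficiency bound at the $I$th law. Then, however fast $n$ grows,*
$$\sigma_I^2\le V_I^*+o(1)=O(1).$$

TCL's product remainder is zero when the densities are exact. Part (b), with $x_I=I^{-1/3}$, therefore shows that their expansion does not extend to large clusters, even when (1) holds.

For a numerical illustration, let $K=2$, let $\mathcal Q_0$ have off-diagonal entry $0.3$, and take $\mathcal Q_1=0.05\,\mathcal Q_0$ and $\mu_0=\mu_1$. Then $\|r\|_2^2=1.1375^n$, while $\int\rho^2dP=1.1375^2$. With the covariance in (c),
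$$v(r)/v(\gamma^*)\ge1.1375^{\,n-2}.$$
The outcome component of the variance thus falls by a factor exceeding $2.8$, $36$ and $3\times10^5$ at $n=10$, $30$ and $100$, respectively.

## 7 Conclusion

Mediation inference in CRTs needs neither bounded clusters nor a lower bound on the joint mediator density. Positivity of the summary is enough for a smooth outcome regression, and using it can reduce the variance exponentially.

The gain depends on specifying the summary correctly. With bounded clusters, TCL's estimator stays consistent under a wrong summary if the joint density is correct. The balancing estimator need not, and Theorem 4 shows that no estimator can offer this protection in large clusters. Theorems 1–3 allow mediators of any type, but we have verified uniform positivity only for continuous mediators with $\mathcal Q_1\succ0$. Discrete margins and finite-sample performance remain to be studied.

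# SUPPLEMENTARY MATERIAL

## S1 Summary

Section S2 gives two auxiliary lemmas. Section S3 proves the results in the order in which they were stated. Positive constants $c$ and $c'$ may change between occurrences.

## S2 Additional technical results

**Lemma 1.** *For bounded Hilbert-valued $g$,*
$$E\psi(g,F)=L(g),\qquad E\|\psi(g,F)\|^2\lesssim\int\|g\|^2dP^\times.$$
*If $g$ is regular, then*
$$\|E\psi(g,\widehat F)-L(g)\|\le B\delta_0\delta_1,\qquad E\|\psi(g,\widehat F)-\psi(g,F)\|^2\lesssim(\delta_0+\delta_1)^2.$$

*Proof.* Conditioning on $C$ and using randomization gives
$$E\psi(g,\widehat F)-L(g)=-E\Big\{\frac1N\sum_jg_j(\widehat F_{0j}-F_{0j},\widehat F_{1j}-F_{1j})\Big\}.$$
Taking $\widehat F=F$ proves the first claim. Jensen's inequality, applied to each term of $\psi$, proves the second. Integrating the mixed difference of $g_j$ against a product of couplings bounds the displayed summand by $BW_{0j}W_{1j}$. Cauchy–Schwarz gives the third claim. Finally, each integral in $\psi$ changes by at most $B(W_{0j}+W_{1j})$ when $F$ is replaced by $\widehat F$. ∎

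**Lemma 2.** *Under Proposition 1(a), given $(A,C)$, every $d$-dimensional subvector of $(M_j,\overline M_{-j})$ has density comparable to $(1+\|x\|)^{-\nu-d}$, with constants free of $C$ and $N$.*

*Proof.* Let $w$ be the corresponding subvector of $(\alpha+e_j,\alpha+\bar e_{-j})$. Its covariance has eigenvalues between fixed positive constants. The deviations $D_l=e_l-\bar e_{-j}$, $l\ne j$, are independent of $(w,\varsigma)$. By Jensen's inequality, every moment of $\zeta=(N-1)^{-1}\sum_{l\ne j}\|D_l\|$ is bounded uniformly in $N$.

Given $(\varsigma,D)$, the subvector equals $\Psi(\varsigma w)$ for a coordinatewise map $\Psi$. Each coordinate has the form
$$y\mapsto T_{aj}^k(y)\qquad\text{or}\qquad y\mapsto\frac1{N-1}\sum_{l\ne j}T_{al}^k(y+\varsigma D_l^k).$$
The derivatives lie in $[B^{-1},B]$, and $\|\Psi(0)\|\lesssim1+\varsigma\zeta$. With $y=\Psi^{-1}(x)$, the conditional density is therefore bounded above and below by expressions $c\varsigma^{-d}\exp(-c'\|y\|^2/\varsigma^2)$. Also,
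$$\|y\|\lesssim1+\|x\|+\varsigma\zeta,\qquad\|x\|\lesssim1+\|y\|+\varsigma\zeta.$$
The density of $\varsigma$ at $u$ is proportional to $u^{-\nu-1}e^{-\nu/(2u^2)}$.

For the lower bound, restrict to $\zeta\le c$, with $c$ large, and $1\le\varsigma/(1+\|x\|)\le2$. This event has probability $\gtrsim(1+\|x\|)^{-\nu}$. On it, the conditional density is $\gtrsim(1+\|x\|)^{-d}$.

For the upper bound, bounded $x$ is covered by $E\varsigma^{-d}<\infty$. For large $\|x\|$,
$$1+\|x\|/\varsigma\lesssim(1+\zeta)(1+\|y\|/\varsigma).$$
Fix $m>d+\nu$ and bound the exponential by a multiple of $(1+\|y\|/\varsigma)^{-m}$. The density is then at most a constant times
$$E(1+\zeta)^m\int_0^\infty u^{-d-\nu-1}(1+\|x\|/u)^{-m}du\lesssim\|x\|^{-d-\nu}.\qquad∎$$

## S3 Proofs of technical results

### S3.1 Proof of Proposition 1

The pair $(C,J)$ has the same law in the constructions of $P$ and $P^\times$. Thus $\rho(Z_J)$ is a conditional expectation of the density ratio of $(M_J,\overline M_{-J})$ given $(C,J)$. By Jensen's inequality, it suffices to bound the $p$th moment of this conditional ratio.

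(a) Let the two blocks $x_0,x_1$ of the summary have dimensions $d_0+d_1=2K$. Lemma 2 and $1+\|x\|\le(1+\|x_0\|)(1+\|x_1\|)$ bound the moment by a constant times
$$\prod_{a=0}^1\int(1+\|x_a\|)^{-\nu-d_a+(p-1)(2K-d_a)}dx_a<\infty.$$

For $r_j$, let the full blocks $u_0,u_1$ have dimensions $n_0+n_1=NK$. By symmetry, assume $n_1\ge\nu$. Each block, and their union, is a bi-Lipschitz image of a multivariate $t_\nu$ vector. Restricting the integral to $\|u_1\|\le1$ gives, for some $c_N>0$,
$$E_1(r_j^2\mid C)\ge c_N\int_{\mathbb R^{n_0}}(1+\|u_0\|)^{-\nu-n_0+n_1}du_0=\infty.$$

(b) Rescale so that $\sigma_k=1$. For a covariance $\Xi$ with two blocks, let $\Xi^\times$ be its block-diagonal part. Let $f$ and $f^\times$ be the densities of $\mathcal N(0,\Xi)$ and $\mathcal N(m,\Xi^\times)$. For $s\ge1$, completing the square gives
$$\log\int(f^\times)^sf^{1-s}=\Lambda_\Xi(s)+\frac{s(s-1)}2m^\top\{s\Xi-(s-1)\Xi^\times\}^{-1}m.\tag{S1}$$
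Here $\Lambda_\Xi$ is (4) with the canonical correlations of $\Xi$. The formula holds when these are below $1/s$, equivalently when the matrix in braces is positive definite. Otherwise the integral is infinite.

For $s=p$, this matrix is positive definite at $\Xi_2$ and $\Xi_\infty$, hence uniformly so on the segment joining them. The mean shift is bounded, so the first claim follows.

For $\theta_1^{II}$, apply an orthogonal transformation across individuals with first row $N^{-1/2}\mathbf 1^\top$. Under both laws this produces $N$ independent vectors. The last $N-1$ have covariance $\Omega$ under the observed law and $\Omega^\times$ under the cross-world law. By (S1), each contributes a factor of at least $e^{\Lambda(2)}$ to the second moment. The first contributes at least one.

(c) Generate the true and fitted latent vectors in (3) from the same $\varsigma$ and the same standard normals, using symmetric matrix square roots. We have $E\varsigma<\infty$, and for $\widehat D\succeq0$ and $D\succ0$,
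$$\|\widehat D^{1/2}-D^{1/2}\|\le\|\widehat D-D\|/\lambda_{\min}(D)^{1/2}.$$
Hence $E|\widehat\epsilon_j^k-\epsilon_j^k|\lesssim\sum_l\|\widehat{\mathcal Q}_l-\mathcal Q_l\|$. The two latent coordinates have the same marginal law. The quantile coupling and the Lipschitz bound on $T$ therefore give, conditionally on $C$,
$$E|\widehat T(\widehat\epsilon_j^k)-T(\epsilon_j^k)|\le\int|\widehat H_{aj}^k-H_{aj}^k|\,dx+cE|\widehat\epsilon_j^k-\epsilon_j^k|.$$
Each neighbor mean inherits the average of these bounds. Squaring, averaging over $j$ and applying Jensen's inequality proves the claim. ∎

### S3.2 Proof of Theorem 1

At each cluster size, the left side of (6) is an inner product equivalent to that of $L^2(P)$, and $L$ is continuous. The Riesz theorem gives a unique $h^*$. For $\gamma\in\mathcal W$, (2) and (6) give
$$E_1\{1(N=n)N^{-2}(\gamma-\gamma^*)^\top\Sigma\gamma^*\}=E_1\{1(N=n)\langle\gamma-\gamma^*,h^*(Z)\rangle\}=0.$$
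Summing the resulting Pythagorean identities over $n$ yields
$$v(\gamma)=v(\gamma^*)+v(\gamma-\gamma^*).\tag{S2}$$
In particular, $v(\gamma^*)\le v\{\rho(Z)\}\lesssim1$. The admissible weights $\gamma^*1(N\le n)+\rho(Z)1(N>n)$ converge to $\gamma^*$ in $v$, which proves the formula for the infimum. By (S2), $r$ attains it exactly when $r=\gamma^*$. By uniqueness in (6), this holds exactly when $\Sigma r$ has the form $g(Z)$.

It remains to show that $\varphi_{\gamma^*}$ is the canonical gradient. We generate the tangent space by bounded, conditionally centered multiplicative perturbations of the laws of $C$, of $M$ given $(A,C)$, and of $Y$ given $(A,M,C)$, subject to (1).

For a score $S$ of either of the first two factors, differentiating $L(\eta)$ gives $E[\{\psi(\eta,F)-\theta\}S]$. The residual term of $\varphi_{\gamma^*}$ is orthogonal to $S$. For an outcome score, (1) forces $E_1(\varepsilon S\mid M,C)=g(Z)$ for a bounded $g$. The derivative of $\theta$ is then $L(g)=E(\varphi_\gamma S)$ for every $\gamma\in\mathcal W$. Passing to the limit in $v$ shows that $\varphi_{\gamma^*}$ is a gradient.

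The first two factors are unrestricted, so $\psi(\eta,F)-\theta$ lies in the tangent space. Let $g$ be bounded and supported on finitely many cluster sizes. Clip the coordinates of $\varepsilon$ and center them conditionally to obtain $\widetilde\varepsilon$, and put $\widetilde\Sigma=E_1(\varepsilon\widetilde\varepsilon^\top\mid M,C)$. As the clipping level grows, the fourth-moment bound gives $\widetilde\Sigma\to\Sigma$ uniformly on those sizes. The bounded score $A\widetilde\varepsilon^\top\widetilde\Sigma^{-1}g(Z)$ moves the mean exactly in direction $g$, and converges in $L^2$ to $A\varepsilon^\top\Sigma^{-1}g(Z)$. Approximating $h^*$ by such $g$ places $A\langle\gamma^*,\varepsilon\rangle$ in the tangent space. ∎

### S3.3 Proof of Theorem 2

Condition on a training sample and put $q=\widehat\eta-\eta$. The summand of $\widehat\theta^{\rm OS}$, minus $\theta+\varphi_\gamma$, is
$$\{\psi(\widehat\eta,\widehat F)-\psi(\widehat\eta,F)\}+\psi(q,F)-\frac A\pi\langle\gamma,q(Z)\rangle+\frac A\pi\langle\widehat\gamma-\gamma,Y-\widehat\eta(Z)\rangle.\tag{S3}$$
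The means of the two middle terms cancel by (2). By Lemma 1, the mean of (S3) is at most $B\delta_0\delta_1+b$ in absolute value.

The second moments of the four terms are bounded, up to constants, by
$$(\delta_0+\delta_1)^2,\qquad\int q^2\rho\,dP\lesssim\delta_\eta,\qquad\|\gamma\|_p^2\,\delta_\eta^{2-4/p},\qquad\delta_\gamma^2.\tag{S4}$$
The middle two bounds use boundedness of $q$ and Hölder's inequality. Since $2-4/p\le1$, conditional Chebyshev's inequality in each fold completes the proof. ∎

### S3.4 Proof of Theorem 3

Unmarked norms of elements of $\mathcal H$ are $\mathcal H$-norms. We use $\|\Phi\gamma\|\le|\gamma|$ and $(\Phi\gamma,g)=\langle\gamma,g(Z)\rangle$. Fixed powers of $1/\kappa$ can be absorbed into $I^{-c}$ by decreasing $c$.

**Step 1: population weights.** Let $\ell=L(\mathsf k)$ and
$$G(\gamma)=N^{-2}\gamma^\top\Sigma^\dagger\gamma+\kappa(|\gamma|^2+|\gamma|^p).$$
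Define $\gamma^\circ$ as the minimizer of $E_1G(\gamma)+\lambda^{-1}\|\ell-E_1\Phi\gamma\|^2$ over weights with $\|\gamma\|_p<\infty$. It exists uniquely because the objective is continuous, coercive and strictly convex on a reflexive space.

Put $h=(\ell-E_1\Phi\gamma^\circ)/\lambda$. Taking gradients with respect to $\langle\cdot,\cdot\rangle$, the first-order condition is $\nabla G(\gamma^\circ)=2h(Z)$ almost surely in the treated arm. Admissible weights satisfy $E_1\Phi\gamma=\ell$, so
$$E_1G(\gamma^\circ)+\lambda\|h\|^2\le E_1G(\gamma),\qquad\gamma\in\mathcal W.\tag{S5}$$
The choice $\gamma=\rho(Z)$ gives
$$E_1G(\gamma^\circ)+\lambda\|h\|^2\lesssim1,\qquad\|\gamma^\circ\|_2^2+\|\gamma^\circ\|_p^p\lesssim1/\kappa.\tag{S6}$$
If $\Sigma^\dagger=\Sigma$, then (S5) and (5) prove (b). If $\Sigma^\dagger=0$, dividing (S5) by $\kappa$ gives $\|\gamma^\circ\|_2\lesssim1$, which proves the remaining case.

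**Step 2: an identity for the sample objective.** Fix a fold, and let $\mathcal L$ be (7) with $\Sigma^\dagger$ in place of $\widehat\Sigma$. Write
$$\Delta=\widehat\ell-\mathbb P^1\Phi\gamma^\circ-\lambda h=\Delta_1+\Delta_2,$$
where
$$\Delta_1=(\mathbb P_{\rm f}-E)\{\psi(\mathsf k,F)-(A/\pi)\Phi\gamma^\circ\},\qquad\Delta_2=\mathbb P_{\rm f}\{\psi(\mathsf k,\widehat F)-\psi(\mathsf k,F)\}.$$
Lemma 1, (S6) and Chebyshev's inequality give
$$\|\Delta_1\|=O_{\mathbb P}\{(I\kappa)^{-1/2}\},\qquad\|\Delta_2\|=O_{\mathbb P}(I^{-1/2}\delta_F).$$

Let $\mathcal D(u)=G(\gamma^\circ+u)-G(\gamma^\circ)-2\langle h(Z),u\rangle$. Expanding the last term of $\mathcal L$ gives
$$\mathcal L(\gamma^\circ+u)=\text{constant}+\mathbb P^1\mathcal D(u)+\lambda^{-1}\|\mathbb P^1\Phi u-\Delta\|^2,\tag{S7}$$
where the constant does not depend on $u$. The first-order condition and strong convexity give $\mathcal D(u)\ge\kappa|u|^2$. For $|u|\le1$, Taylor's theorem and $p\le4$ give
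$$\mathcal D(u)\lesssim(1+\kappa|\gamma^\circ|^2)|u|^2.$$

**Step 3: a small change of weights removes the imbalance.** Define the operators
$$\Gamma=\int\mathsf k_z\otimes\mathsf k_z\,dP,\qquad\widehat\Gamma=\mathbb P^1\Big(\frac1N\sum_j\mathsf k_{Z_j}\otimes\mathsf k_{Z_j}\Big).$$
Each cluster's contribution has bounded Hilbert–Schmidt norm, so $\|\widehat\Gamma-\Gamma\|=O_{\mathbb P}(I^{-1/2})$. Put $\tau=I^{-1/4}$, $R=\tau(\Gamma+\tau)^{-1}$ and $\vartheta(z)=\|R\mathsf k_z\|^2\le1$.

Let $t_i$ be the decreasing eigenvalues of $\Gamma$. The centers of an $x$-cover span a space of dimension $m\le Bx^{-B}$ that lies within distance $x$ of every $\mathsf k_z$. The variational characterization of eigenvalues gives $\sum_{i>m}t_i\le x^2$. Taking $x=\tau^{1/(B+2)}$, we obtain
$$\int\vartheta\,dP=\sum_i\frac{\tau^2t_i}{(t_i+\tau)^2}\le Bx^{-B}\tau+x^2\lesssim I^{-c}.$$
This bound holds for every $P$. Lemma 1 and Hölder's inequality now yield
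$$\begin{aligned}
I\,E\|R\Delta_1\|^2&\lesssim\int\vartheta\rho\,dP+E_1\Big\{|\gamma^\circ|^2\frac1N\sum_j\vartheta(Z_j)\Big\}\\
&\lesssim\Big(\int\vartheta\,dP\Big)^{1/2}+\|\gamma^\circ\|_p^2\Big(\int\vartheta\,dP\Big)^{1-2/p}\lesssim I^{-c}.
\end{aligned}$$

Take $g=(\Gamma+\tau)^{-1}\Delta$ and $u'=g(Z)$. In every cluster, $|u'|\le\|g\|=O_{\mathbb P}(I^{-1/4}\kappa^{-1/2})$. Moreover,
$$\mathbb P^1\Phi u'-\Delta=(\widehat\Gamma-\Gamma)g-R\Delta_1-R\Delta_2.$$
Since $\lambda=\kappa/I$, these bounds imply
$$\mathbb P^1\mathcal D(u')+\lambda^{-1}\|\mathbb P^1\Phi u'-\Delta\|^2=O_{\mathbb P}(I^{-c}+\delta_F^2/\kappa).\tag{S8}$$

**Step 4: convergence of the weights.** We have $G(\gamma^\circ+u')\lesssim G(\gamma^\circ)+G(u')$, and the imbalance at $\gamma^\circ+u'$ is $\lambda h+\Delta-\mathbb P^1\Phi u'$. Thus (S6) and (S8) give $\mathcal L(\gamma^\circ+u')=O_{\mathbb P}(1)$. For every $\gamma$,
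$$|\widehat{\mathcal L}(\gamma)-\mathcal L(\gamma)|\le\delta_\Sigma\,\mathbb P^1|\gamma|^2\le(\delta_\Sigma/\kappa)\mathcal L(\gamma).$$
Because $\widehat\gamma$ minimizes $\widehat{\mathcal L}$,
$$\mathcal L(\widehat\gamma)\le\mathcal L(\gamma^\circ+u')+O_{\mathbb P}(\delta_\Sigma/\kappa)=O_{\mathbb P}(1).$$
Combining this with (S7) and (S8) gives
$$\|\widehat\ell-\mathbb P^1\Phi\widehat\gamma\|=O_{\mathbb P}(\sqrt\lambda),\qquad\mathbb P^1|\widehat\gamma-\gamma^\circ|^2=O_{\mathbb P}\Big(I^{-c}+\frac{\delta_F^2+\delta_\Sigma}{\kappa^2}\Big).\tag{S9}$$

**Step 5: expansion and inference.** By the reproducing property,
$$\mathbb P^1\langle\widehat\gamma,Y\rangle-\theta-\mathbb P_{\rm f}\varphi_{\gamma^\circ}=(\mathbb P^1\Phi\widehat\gamma-\widehat\ell,\eta)+(\Delta_2,\eta)+\mathbb P^1\langle\widehat\gamma-\gamma^\circ,\varepsilon\rangle.$$
The first two terms are $O_{\mathbb P}\{I^{-1/2}(\sqrt\kappa+\delta_F)\}$. The weights use no outcomes from their own fold. Given the training sample and the fold's $(A,C,M)$, the last term therefore has mean zero and variance $\lesssim I^{-1}\mathbb P^1|\widehat\gamma-\gamma^\circ|^2$. Applying (S9) and averaging over folds proves the expansion.

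By (S6), $E|\varphi_{\gamma^\circ}|^p\lesssim1/\kappa$. Since $I^{1-p/2}/\kappa\to0$, Lyapunov's theorem gives asymptotic normality. We also use the inequality of von Bahr and Esseen (1965): for independent centered $X_i$ and $1\le s\le2$,
$$E\Big|\sum_iX_i\Big|^s\le2\sum_iE|X_i|^s.\tag{S10}$$
With $s=p/2$, it gives $\mathbb P_I\varphi_{\gamma^\circ}^2-\sigma_I^2=o_{\mathbb P}(1)$.

It remains to show $\mathbb P_I(\widehat\varphi-\varphi_{\gamma^\circ})^2=o_{\mathbb P}(1)$. Put $q=\widetilde\eta-\eta$. With empirical quantities computed on the training sample, the definition of $\widetilde\eta$ gives
$$(q,\widehat\Gamma q)+I^{-1/2}\|\widetilde\eta\|^2\le2(q,\mathbb P^1\Phi\varepsilon)+I^{-1/2}B^2.$$
Since $\|\mathbb P^1\Phi\varepsilon\|=O_{\mathbb P}(I^{-1/2})$, we get $\|\widetilde\eta\|=O_{\mathbb P}(1)$, and then $\int q^2dP=(q,\Gamma q)=O_{\mathbb P}(I^{-1/2})$. Apply (S3) with $\widetilde\eta$ and $\gamma^\circ$. The first three terms have vanishing empirical second moments by (S4) and (S6). The fourth does by (S9) and conditional Markov's inequality. Finally, $\widehat\theta^{\rm BAL}-\theta=o_{\mathbb P}(1)$. This proves (a).

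**Step 6: efficiency.** Given $\gamma\in\mathcal W$, clip its coordinates at level $m$ to obtain $\gamma^m$. The weight $\gamma^m+(\rho-\Pi\gamma^m)(Z)$ is admissible, has finite $p$-norm, and tends to $\gamma$ in $\|\cdot\|_2$. Hence (b) and Theorem 1 give
$$\limsup_Iv(\gamma^\circ)\le v(\gamma^*).$$

Let $v(\cdot,\cdot)$ be the bilinear form of $v$. For $g\in\mathcal H$ supported on finitely many cluster sizes, put $\xi_g=N\Sigma^{-1}g(Z)$. By (S6) and (6),
$$v(\gamma^\circ,\xi_g)=L(g)-\lambda(h,g)\longrightarrow L(g)=v(\gamma^*,\xi_g).$$
The density condition lets the $\xi_g$ approximate $\gamma^*$ in $v$. As $v(\gamma^\circ)$ is bounded, $v(\gamma^\circ,\gamma^*)\to v(\gamma^*)$. It follows that $v(\gamma^\circ-\gamma^*)\to0$. Thus $\varphi_{\gamma^\circ}\to\varphi_{\gamma^*}$ in $L^2$, and (c) follows from (a). ∎

### S3.5 Proof of Theorem 4

Write $\Pr_1$ and $\Pr_\times$ for the treated and cross-world laws of the whole array $M$. The ratio $r_j=r$ does not depend on $j$. The transformation in Section S3.1 gives
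$$r=\rho_b(\overline M)e^{X},$$
where $\rho_b$ is the density ratio of the cluster mean. Under $\Pr_1$, $X$ is independent of $\overline M$ and is a sum of $n-1$ independent variables with cumulant generating function $\Lambda$. Likewise,
$$\rho(Z_j)=\rho_b(\overline M)\,\rho_w(M_j-\overline M),$$
with independent factors and $E_1\rho_w^s=e^{\Lambda(s)}$. Proposition 1(b) implies $E_1\rho_b^p\lesssim1$ and $\Lambda(p)<\infty$.

(a) The estimator $\mathbb P_I(Ar\overline Y/\pi)$ is unbiased. By (S10), its absolute risk is $\lesssim I^{1/s-1}e^{n\Lambda(s)/s}$ for every $s\in[1,2]$. This proves the upper bound.

For the lower bound, fix $s\in[1,2]$ and let $\mathcal E=\{|X-n\Lambda'(s)|\le n^{2/3}\}$. Under the law tilted by $e^{sX}$, Chebyshev's inequality shows that $\mathcal E$ has probability tending to one. Undoing the tilt gives
$$\Pr\nolimits_1(\mathcal E)=e^{n\{\Lambda(s)-s\Lambda'(s)\}+o(n)},\qquad\Pr\nolimits_\times(\mathcal E)=\Pr\nolimits_1(\mathcal E)\,e^{n\Lambda'(s)+o(n)}.\tag{S11}$$

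Consider two outcome laws that agree in the control arm. In a treated cluster, all members share one outcome in $\{-1,1\}$. Its conditional mean is $0$ under the first law and $m1_{\mathcal E}$ under the second, where $m^2=\min[1,\{I\Pr_1(\mathcal E)\}^{-1}]$. The chi-squared divergence per cluster is at most $1/I$, so the two samples have total variation distance at most $\sqrt{e-1}/2<1$. Their targets differ by $m\Pr_\times(\mathcal E)$. Le Cam's two-point bound gives
$$\mathcal R_I\gtrsim m\Pr\nolimits_\times(\mathcal E).\tag{S12}$$

Let $s$ attain the maximum defining $\beta(t)$, and put $x=t\{s\Lambda'(s)-\Lambda(s)\}$. By (S11), the exponent of $I$ in (S12) tends to
$$-\beta(t)+(1-x)(1-1/s)-\tfrac12(1-x)_+.$$
The function being maximized has derivative $(1-x)/s^2$. Hence $x=1$, or $s=2$ and $x\le1$, or $s=1$ and $x\ge1$. The last two terms cancel in each case, proving the lower bound. The remaining claims follow from convexity of $\Lambda$, with $\Lambda(1)=0$ and $\Lambda'(1)>0$.

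(b) Take $s=1$. Then $I\Pr_1(\mathcal E)\to0$ and $\Pr_\times(\mathcal E)\to1$, so (S12) is bounded away from zero. With probability tending to one, no treated cluster falls in $\mathcal E$. Also $E_1(r1_{\mathcal E^c})=\Pr_\times(\mathcal E^c)\to0$. Thus $\mathbb P_I(Ar)=o_{\mathbb P}(1)$. Since $\psi(1,F)=1$, the one-step remainder is exactly $x_I\{1-\mathbb P_I(Ar/\pi)\}$.

(c) For $j\ne l$, the cross-covariance of the Gaussian vectors $M_j-\overline M$ and $M_l-\overline M$ is $-1/(n-1)$ times their common covariance. Expanding in Hermite polynomials bounds the absolute covariance of their images under $\rho_w$ by $\operatorname{Var}(\rho_w)/(n-1)$. Therefore
$$E_1\Big\{\frac1n\sum_j\rho_w(M_j-\overline M)\Big\}^2=1+O(1/n).$$
The deviations are jointly independent of $\overline M$, so
$$v\{\rho(Z)\}=\sigma_b^2E_1\rho_b^2+O(1/n).$$

Conversely, $\overline M$ is a function of $Z_j$. For $\gamma\in\mathcal W$ with cluster average $\bar\gamma$, equation (2) gives $E_1(\bar\gamma\rho_b)=E_1\rho_b^2$. By Cauchy–Schwarz,
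$$v(\gamma)\ge\sigma_b^2E_1\bar\gamma^2\ge\sigma_b^2E_1\rho_b^2.$$
Hence $\operatorname{Var}\varphi_{\rho(Z)}\le V_I^*+O(1/n)$. Theorem 3(b), with $\gamma=\rho(Z)$, gives $\sigma_I^2\le V_I^*+O(1/n+\kappa)$. ∎
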